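# The Bias of Entropic Optimal Flow Transport on Random Points: a Sharp Rate and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Optimal Flow Transport (OFT) approximates a minimum-cost flow by adding an entropy term with coefficient $\epsilon$ and then cancelling opposite flows on each edge. We determine how accurate this procedure is when the regularized problem is solved exactly. The instance is the complete Euclidean graph on a Poisson cloud of intensity $N$ in $[0,1]^d$, $d\ge2$, with supplies $O(1/N)$ per node and optimal cost of order one. Put $\rho=\epsilon N^{1/d}\log N$. When $\rho$ is small and $\epsilon\ge N^{\gamma-2/(d-1)}$ for a fixed $\gamma>0$, the excess cost has exact order $\rho^{2d/(d+1)}$. In the plane, a vanishing $\epsilon$ gives a vanishing error if and only if $\rho\to0$. The planar error also has a sharp transition at $\rho=2r_*$, where $r_*$ is the critical distance of continuum percolation. It is bounded for fixed $\rho<2r_*$ and grows at least like a power of $\log N$ for fixed $\rho>2r_*$. It is bounded again at $\epsilon=N^{-1/2}$, so lowering $\epsilon$ can make the answer worse by an unbounded factor.

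## 1 Introduction

Entropic regularization makes Optimal Transport (OT) solvable by matrix-vector products (Cuturi, 2013). For unit mass on $N$ points it raises the transport cost by only $O(\epsilon\log N)$. Shi et al. (2025) carry this idea from bipartite to general graphs. Their OFT-Sinkhorn algorithm computes an entropic flow $\mathbf P$ under flow balance constraints, and then removes backflow by returning $\max\{0,\mathbf P-\mathbf P^\top\}$. Their theory concerns convergence to $\mathbf P$, while closeness to a minimum-cost flow is supported by experiments. This leaves a question: how small must $\epsilon$ be for the output to be nearly optimal?

General results on entropic linear programs give upper bounds on the bias (Weed, 2018; Peyré, 2026). They do not give its order on typical geometric data, and they do not measure what backflow removal gains. Without removal there is an easy obstruction: background circulation alone has expected cost of order $N^2\epsilon^{d+1}$. After removal, two difficulties appear. 1) The net flow is a nonlinear function of an unknown potential. 2) The number of hops it uses is decided by the entropy and is not known in advance.

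We address both by viewing the net flow as the current in a nonlinear resistor network. For small $\epsilon$, every hop earns a reward of order $\epsilon\log N$, and the flow takes detours to collect it. Once the reward makes a percolating set of edges almost free, the flow follows the winding paths of a nearly critical cluster. For the random instances defined in Section 3.1, this paper contributes:

- **A sharp rate.** For $d\ge2$, small $\rho$ and $\epsilon\ge N^{\gamma-2/(d-1)}$, the error is $\Theta(\rho^{2d/(d+1)})$. Its dependence on $N$ is polynomial.
- **A sharp threshold.** In the plane, the approximation ratio is bounded for fixed $\rho<2r_*$ and unbounded for fixed $\rho>2r_*$.
- **A consistency criterion.** In the plane, with $\epsilon\to0$, the error vanishes exactly when $\epsilon=o(1/(\sqrt N\log N))$.

These results concern the exact minimizer, so no faster iteration and no choice of virtual flow can improve them.

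## 2 Related Works and Background

**Entropic Bias.** For a fixed linear program, the bias decays exponentially in $1/\epsilon$ (Cominetti & San Martín, 1994; Weed, 2018), with constants depending on the instance. Nutz & Zhong (2026) study small regularization for Euclidean cost in the bipartite setting, where mass moves in one hop. Peyré (2026) proves complexity bounds for entropic flows on graphs and notes that the scale of the reference measure matters. Gladbach et al. (2024) homogenize nonlinear flow problems on stationary random graphs. We know of no earlier lower bound on the cost after backflow removal.

**Random Resistor Networks.** Conductances that decay exponentially with distance define the Miller–Abrahams network. Ambegaokar et al. (1971) argued that critical percolation governs it under strong disorder; see Faggionato (2023) for rigorous results on its conductivity. Wu et al. (2005) found, by simulation and scaling arguments on lattices, that current paths lengthen with the disorder. Theorem 2(b) proves a statement of this kind for the nonlinear network arising from OFT.

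The exponent $2d/(d+1)$ also appears in first-passage percolation among small random balls (Basdevant, Gouéré & Théret). That work concerns the travel time of one optimal path. We need the excess Euclidean length of a flow whose paths interact through their loads.

**Continuum Percolation.** Place discs of diameter $r$ at the points of a planar Poisson process of intensity one. Let $r_*\in(0,\infty)$ be the threshold for an unbounded component of their union. We use one result from this theory.

**Proposition 1** (Ahlberg et al., 2018, Theorem 1.1, for constant radii). *Fix $\xi>0$. As $w\to\infty$, the probability that the union of discs contains a left-right crossing of $[0,\xi w]\times[0,w]$ tends to $1$ if $r>r_*$ and to $0$ if $r<r_*$.*

We also adapt two known ideas, with full proofs: rare straight runs force long curves (Aizenman & Burchard, 1999), and disjoint crossings can serve as highways (Franceschetti et al., 2007).

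## 3 Methodology

### 3.1 Entropic OFT after Backflow Removal

**Formulation.** Let $X=\{X_i\}$ be a Poisson process of intensity $N$ in $[0,1]^d$, and let $\mathbf D_{ij}=|X_i-X_j|$. For supplies $\mathbf s$ summing to zero, entropic OFT solves

$$\min_{\mathbf P\ge0}\ \langle\mathbf D,\mathbf P\rangle+\epsilon\sum_{i\ne j}\mathbf P_{ij}(\log\mathbf P_{ij}-1)\quad\text{s.t.}\quad\mathbf P\mathbf 1-\mathbf P^\top\mathbf 1=\mathbf s.\tag{1}$$

This is Eq. 5 of Shi et al. (2025). Their virtual flow fixes the diagonal of $\mathbf P$ and does not affect the other entries of the minimizer. Write $\mathrm{OPT}$ for the value at $\epsilon=0$, and define

$$\mathrm{Err}=\langle\mathbf D,\max\{0,\mathbf P-\mathbf P^\top\}\rangle-\mathrm{OPT},\qquad t=\epsilon N^{1/d},\qquad\rho=t\log N.$$

Fix $A\ge1$. We call $\mathbf s$ *regular* if $|s_i|\le A/N$ for all $i$ and $\mathrm{OPT}\ge1/A$. For example, spread unit supply evenly over the leftmost tenth of the points and unit demand over the rightmost tenth. This is regular with $A=11$, with probability tending to one.

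**Convention.** Fix $\gamma,\delta\in(0,1)$. Each theorem holds for all large $N$ and each deterministic $\epsilon$ in its range, with probability at least $1-\delta$, simultaneously for all regular $\mathbf s$. Positive constants may depend on $d,A,\gamma,\delta$ and on the fixed numbers $\rho_1,t_1$ below, but not on $N,\epsilon,\mathbf s$.

**The Net Flow.** In the proofs we multiply all lengths by $L=N^{1/d}$. Then $X$ is the part of a unit-intensity process on $\mathbb R^d$ lying in $Q=[0,L]^d$. Let $r_e$ be the rescaled length of an edge $e$, and put

$$\psi_e(y)=t\int_0^y\operatorname{arsinh}\!\big(\tfrac12ze^{r_e/t}\big)\,dz.$$

**Proposition 2.** *The net flow $J=\mathbf P-\mathbf P^\top$ is acyclic. It minimizes $\mathcal E(F)=\sum_e\psi_e(|F_e|)$ over antisymmetric $F$ with $F\mathbf 1=\mathbf s$.*

### 3.2 The Sharp Rate

**Theorem 1.** *Let $d\ge2$ and $\kappa=2d/(d+1)$.*

*(i) There is $\rho_0>0$ such that $\mathrm{Err}\le C(\rho^\kappa+\epsilon\log^2N)$ whenever $\rho\le\rho_0$.*

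*(ii) Fix any $\rho_1>0$. If $\rho\le\rho_1$ and $\epsilon\ge N^{\gamma-2/(d-1)}$, then $\mathrm{Err}\ge c\rho^\kappa$.*

*When both parts apply, $\mathrm{Err}=\Theta\big(N^{2/(d+1)}(\epsilon\log N)^{2d/(d+1)}\big)$.*

The exponent has a simple explanation. A hop of length $\ell$ can move sideways by $\sqrt{\rho\ell}$ before its extra length exceeds its reward $\rho$. The resulting tube contains a point when $\ell(\rho\ell)^{(d-1)/2}\approx1$. The excess per unit length is then $\rho/\ell\approx\rho^\kappa$. The proof is in Appendix B.

### 3.3 The Percolation Threshold

**Theorem 2.** *Let $d=2$. There is an absolute constant $\alpha>0$ for which the following hold.*

*(a) If $\rho\le(2-\gamma)r_*$, then $\mathrm{Err}\le C$.*

*(b) There is $t_0>0$ such that, if $\rho\ge(2+\gamma)r_*$ and $t\le t_0$, then $\mathrm{Err}\ge c\,t^{-\alpha}$.*

*(c) Fix any $t_1>0$. If $t\ge t_1$ and $\epsilon\le1$, then $\mathrm{Err}\le C$. If also $\epsilon\le\epsilon_0$, for a suitable constant $\epsilon_0>0$, then $\mathrm{Err}\ge c$.*

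To see where the threshold comes from, note that a well-spread flow puts load about $1/L$ on each edge. The marginal energy of an edge is then about $(r_e-\rho/2)_+$, so the almost free edges percolate when $\rho/2>r_*$. The proofs are in Appendices C and D.

**Corollary 1.** *Let $d=2$ and $\epsilon_N\to0$, and let the supplies be regular with probability tending to one. Then $\mathrm{Err}\to0$ in probability if and only if $\epsilon_N\sqrt N\log N\to0$.*

*Proof.* Sufficiency is Theorem 1(i). Suppose instead that $\rho$ is bounded below along a subsequence, and take $\gamma=\delta=1/2$. Each large $N$ in it is covered by Theorem 1(ii) with $\rho_1=3r_*$, by Theorem 2(b), or by Theorem 2(c) with $t_1=t_0$. Each gives $\mathrm{Err}\ge c$. ∎

## 4 Discussion

**Decreasing the Regularization.** In the plane, the error is bounded at $\epsilon=N^{-1/2}$. At the smaller value $\epsilon=3r_*/(\sqrt N\log N)$, it is at least $c(\log N)^\alpha$. The improvement with decreasing $\epsilon$ seen on small examples therefore fails at large scale.

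**Growth with the Problem Size.** In the unconstrained runs of Shi et al. (2025, Tables 1 and 4), $\epsilon$ is fixed at $5\times10^{-4}$. The objective gaps are about $0.09$, $0.25$ and $0.65$ for $500$, $5{,}000$ and $10{,}000$ nodes. Their instances differ from ours, so this agrees with Theorem 1 only qualitatively.

**What Must Change.** Our lower bounds concern Eq. 1 as written, whose entropy has reference weight one on each edge. Suppose a toll $2\epsilon\log N$ is added to every edge before solving. Up to a constant, the objective becomes $\langle\mathbf D,\mathbf P\rangle+\epsilon\,\mathrm{KL}(\mathbf P\,|\,N^{-2})$. This generalized divergence is nonnegative, and it is $O(\log N)$ at an optimal direct plan. The usual comparison then gives error $O(\epsilon\log N)$. On these complete graphs, changing the objective thus permits a polynomially larger $\epsilon$, while backflow removal alone does not.

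## 5 Conclusion and Future Work

For regular supplies on random Euclidean points, we found the order of the bias of entropic OFT at small $\rho$, and located the planar threshold where it becomes unbounded. Our exponent $\alpha$ is small, and we prove no matching upper bound in Theorem 2(b). The true exponent, the behavior at $\rho=2r_*$, and the blow-up for $d\ge3$ are left open.

## A Proof of Proposition 2 and Basic Estimates

The minimizer of Eq. 1 is positive off the diagonal. Lagrange multipliers give $\mathbf P_{ij}=e^{-r_{ij}/t+x_i-x_j}$ for some vector $x$. Hence $J_{ij}=2e^{-r_{ij}/t}\sinh(x_i-x_j)$, which flows toward smaller $x$ and is acyclic. The derivative of $\mathcal E$ at $J$ on edge $ij$ is $t(x_i-x_j)$. This is orthogonal to every circulation, so convexity proves minimality. ∎

Each proof below discards a bounded number of events, none depending on $\mathbf s$. Each has probability $o(1)$, or probability at most $\delta/20$ by Markov's inequality. Expectations of sums over points are computed with the Mecke formula. We assume $|X|\le2N$.

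Put $W=L\cdot\mathrm{OPT}$ and $m=\sum_is_i^+$. Regularity gives $c\le m\le A$ and $L/A\le W\le CL$. By acyclicity, $J$ is a superposition of simple source-to-sink paths $p$, under a measure $\mu$ of mass $m$. Let $|p|$ be the length of $p$ and $k(p)$ its number of hops. Define

$$\mathcal C=\sum_er_e|J_e|=\int|p|\,d\mu,\qquad M=\sum_e|J_e|=\int k(p)\,d\mu,\qquad\Delta=\mathcal C-W=L\cdot\mathrm{Err}.$$

The distance between the endpoints of $p$ integrates to at least $W$. For an edge set $S$, let $\mathcal C(S)$ be its contribution to $\mathcal C$.

From $\log z\le\operatorname{arsinh}(z/2)\le\log(1+z)$ we get

$$yr_e+ty(\log y-1)\le\psi_e(y)\le ty\log(1+ye^{r_e/t})\le\min\{yr_e+ty^2,\ ty^2e^{r_e/t}\}.\tag{2}$$

By the triangle inequality, some optimal flow $\pi$ uses only direct source-to-sink edges. Its entries are at most $A/N$. Apply the upper bound in Eq. 2 to $\pi$. Apply the lower bound to $J$, using Jensen's inequality over at most $2N^2$ edges and $M\ge m\ge c$. This gives

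$$\mathcal C-3\rho M\le\mathcal E(J)\le W+Ct/N.\tag{3}$$

The convex conjugate of $\psi_e$ is $\psi_e^*(v)=2te^{-r_e/t}(\cosh(v/t)-1)$. Use Young's inequality with $v=\lambda r_e$, together with $2(\cosh z-1)\le z^2e^z$. For every $\lambda>0$ and every $S$,

$$\mathcal C(S)\le\frac{\mathcal E(J)}\lambda+\frac\lambda t\sum_{e\in S}r_e^2e^{-(1-\lambda)r_e/t}.\tag{4}$$

Since $\psi_e$ is increasing, we may ignore cancellations when bounding the energy of a trial flow.

## B Proof of Theorem 1

Put $\nu=(d-1)/(d+1)=\kappa-1$.

**Lemma 1.** *There are $\beta_0,C_1>0$, depending only on $d,A$, with the following property. For each deterministic $\beta\in(0,\beta_0]$, with probability $1-o(1)$ and for all $\epsilon$,*

$$M\le2\Delta/\beta+C_1(\beta^\nu L+\log N).$$

*Proof.* For a unit vector $\omega$, let $f_\omega(h)=(|h|-h\cdot\omega)/\beta+|h|/\ell$. In polar coordinates,

$$\int_{\mathbb R^d}e^{-f_\omega}\le C\int_0^\infty\phi^{d-2}(\phi^2/\beta+1/\ell)^{-d}\,d\phi=C'\ell^{(d+1)/2}\beta^{(d-1)/2}.$$

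Choose $\ell=c\beta^{-\nu}$ so that this is at most $e^{-2}$. Choose $\beta_0$ so that $\ell\ge\beta$.

For a simple path $p$ from $a$ to $a'$, let $F(p)$ be the sum of $f_\omega$ over its hops, where $\omega$ is the direction of $a'-a$. Drop the last hop and integrate over the intermediate points. This gives

$$\mathbb E\sum_pe^{k(p)-1-F(p)}\le N^2\sum_{k\ge1}e^{-(k-1)}\le2N^2.$$

With probability at least $1-2/N$, every simple path therefore satisfies

$$k(p)\le F(p)+4\log N\le\frac2\beta\big(|p|-|a-a'|\big)+C\beta^\nu L+4\log N.$$

Integrate against $\mu$. ∎

**Upper Bound.** Eq. 3 gives $\Delta\le3\rho M+Ct/N$. Lemma 1 with $\beta=12\rho$ yields $\Delta\le C(\rho^\kappa L+\rho\log N)$, which is (i). In the range of (ii),

$$\rho^\nu L\ge\epsilon^\nu N^{2/(d+1)}\ge N^{\gamma\nu},\tag{5}$$

so the second term is negligible there.

**A Trial Flow.** In the range of (ii), we claim that

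$$\mathcal E(J)\le W-c_2\rho^\kappa L\tag{6}$$

for some constant $c_2>0$. Let $\sigma>0$ be a small constant. Until it is fixed, $c$ and $C$ do not depend on it. Set

$$\beta=\sigma\rho,\quad\ell=\beta^{-\nu}\ge1,\quad h=\beta^{1/(d+1)},\quad\theta=h/\ell,\quad k=L/\ell.$$

Then $\ell h^{d-1}=1$, $h^2/\ell=\beta$ and $\theta^2L=\beta k$. By Eq. 5, $k\ge\sigma^\nu N^{\gamma\nu}$.

Call a pair $(a,a')$ *far* if $|a-a'|\ge L/(2A^2)$. The other pairs contribute at most $W/2$ to the cost of $\pi$, so far pairs carry mass at least $c$. For a far pair, draw $z$ uniformly from $[L/4,3L/4]^d$ and put

$$o=(1-\theta)\frac{a+a'}2+\theta z.$$

The parallelogram law gives $|a-o|+|o-a'|\le|a-a'|+C\beta k$. For small $\sigma$, we have $|a-o|\ge cL$, and $a'$ projects beyond $o$ on the ray from $a$ through $o$.

Along the second half of $[a,o]$, place between $ck$ and $Ck$ coaxial cylinders of length $\ell$ and radius $h$. Leave gaps of at least $\ell$ between them and before $o$. This half-segment is at distance at least $\theta L/8\ge h$ from $\partial Q$, so the cylinders lie in $Q$.

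The cylinders have constant volume and are occupied independently. Call $z$ *successful* if at least $ck$ of them are occupied, for a small $c$. Failure has probability at most $e^{-c'k}$. Hence, except with probability $2N^2e^{-c'k}$, at least half of all $z$ are successful for every far pair.

For successful $z$, route the mass from $a$ through one point of each occupied cylinder, in order, and then to $a'$. Leave all other mass on its direct edge. A hop with axial length at least $\ell$ and sideways displacement at most $2h$ exceeds its axial length by at most $2\beta$. So a rerouted path has length at most $|a-a'|+C\beta k$. It has at least $ck$ hops, each of length at least $1$.

We next bound the loads. If a given point $y$ lies in a cylinder, then $o$ is within $2h$ of the line through $a$ and $y$. Since $o$ is uniform in a cube of side $\theta L/2$, this has probability at most $C(h/\theta L)^{d-1}\le C/k$. Every rerouted hop has an endpoint in a cylinder. All loads are therefore at most $C/k+A/N\le N^{-\gamma\nu/2}$.

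For such a load $y$ and $r_e\ge1$, Eq. 2 and $e^{-1/t}\le N^{-1/\rho_1}$ give

$$\psi_e(y)\le y\big(r_e+t\log(N^{-1/\rho_1}+N^{-\gamma\nu/2})\big)\le y(r_e-c\rho).$$

Shorter edges carry only direct mass, and on them we use $\psi_e(y)\le yr_e+ty^2$. The trial energy is thus at most $W+m'(C\sigma-c)\rho k+Ct/N$, where $m'\ge c$ is the rerouted mass. Fixing $\sigma$ small proves Eq. 6.

**Lower Bound.** Eqs. 3 and 6, with $\mathcal C\ge W$, give $M\ge c_2\rho^\nu L/3$. Apply Lemma 1 with $\beta=\sigma'\rho$, where $\sigma'\rho_1\le\beta_0$ and $C_1\sigma'^\nu\le c_2/12$. By Eq. 5, we get $2\Delta/\beta\ge c_2\rho^\nu L/6$. Hence $\Delta\ge c\rho^\kappa L$. ∎

## C Proof of Theorem 2(a) and (b)

Now $d=2$, so $N=L^2$ and $\rho=2t\log L$.

Let $\Gamma_r$ be the union of all segments of length at most $r$ between points of the whole-plane process. If two such segments cross, each has an endpoint within $r/2$ of the crossing. Thus any curve in $\Gamma_r$ can be followed by a graph path with hops at most $r$ and vertices within $r$ of the curve.

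The set $\Gamma_r$ lies in the union of discs of Proposition 1, and the centers of a chain of overlapping discs are joined in $\Gamma_r$. So that proposition also holds for $\Gamma_r$. Let $q(r,w)$ be the probability that $\Gamma_r$ crosses a $3w\times w$ rectangle lengthwise. It tends to $0$ as $r\to0$. It is continuous in $r$, since almost surely no two points are at a prescribed distance.

Write $\mathcal C_{>R}$ and $|p|_{>R}$ for the contributions of edges longer than $R$. Suppose $t\le1$, $\lambda\le1/2$ and $R\le2r_*$. The sum in Eq. 4 over these edges has mean at most $CNte^{-(1-\lambda)R/t}$. By Markov's inequality,

$$\mathcal C_{>R}\le\mathcal E(J)/\lambda+C\lambda Ne^{-(1-\lambda)R/t}.\tag{7}$$

### C.1 Coarse Graining and Part (a)

Let $\ell\ge\max\{r,1\}$ and $T\in(0,\infty]$. Call a square of the grid $\ell\mathbb Z^2$ *$(r,T)$-bad* if $\Gamma_r$ contains a curve of length less than $T$ that starts in the square and ends at distance $\ell$ from its start. This event depends only on points within $2\ell$ of the square.

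**Lemma 2.** *There is an absolute $\zeta>0$ with the following property. Suppose a square is bad with probability at most $\zeta$. Then, with probability $1-o(1)$, the number $n(p)$ of squares met by any polygonal path $p$ in $X$ satisfies*

$$n(p)\le C\big(|p|/T+|p|_{>r}/r+\log N\big).$$

*Proof.* Count squares that share a corner as adjacent. There are at most $CN\cdot C^n$ connected sets of $n$ squares meeting $Q$. Split the squares into 36 classes by their coordinates modulo 6. Within a class, badness is independent.

A given set is at least half bad with probability at most $2^n\zeta^{n/72}$. For small $\zeta$, a union bound excludes this for all $n\ge2\log N$.

If $n(p)\ge2\log N$, then $p$ meets at least $n(p)/72$ good squares of one class. From each, follow $p$ forward or backward until it first reaches distance $\ell$. These subcurves are at least $3\ell$ apart. Each has length at least $T$ or meets a hop longer than $r$. Such a hop $e$ meets at most $1+r_e/\ell\le2r_e/r$ of them. ∎

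**Proof of (a).** Take $R=(1-\gamma/4)r_*$ and $\lambda=\gamma/4$. Then $(1-\lambda)R\ge t\log L$, so Eqs. 3 and 7 give $\mathcal C_{>R}\le CL$.

An $(R,\infty)$-bad square forces a short-way crossing of one of boundedly many $(\ell/4)\times3\ell$ rectangles. By Proposition 1, Lemma 2 applies with $T=\infty$ and a large constant $\ell$.

A Poisson tail bound and the same count of connected sets show that every connected set of $n$ squares meeting $Q$ contains at most $C(n+\log N)$ points. So every simple path satisfies

$$|p|\le|p|_{>R}+Rk(p)\le C(|p|_{>R}+\log N).$$

Integrating against $\mu$ gives $\mathcal C\le CL$. ∎

### C.2 Likely Crossings Give Low Energy

**Lemma 3.** *There is an absolute $\delta_0\in(0,1)$ with the following property. Suppose $r_*/\log N\le t\le1$, $R\le2r_*$, $100r_*\le w\le1/t$ and $q(R,w)\ge1-\delta_0$. Then $\mathcal E(J)\le Ct^{-8}e^{R/t}$.*

*Proof.* Divide $Q$ into equal square tiles of side $H\in[10w\log N,20w\log N]$. Note that $H\le C\log^2N$.

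*Highways.* In each row of tiles, place a maximal rectangular array of $w\times w$ squares with centers spaced $2w$ apart, at distance at least $R$ from the boundary of the row. The array has $h$ horizontal lines, where $h\ge3\log N$ and $h\ge cH/w$.

Declare the bond between neighboring squares *open* if $\Gamma_R$ crosses their enclosing $3w\times w$ rectangle lengthwise and crosses both squares transversally. A bond is closed with probability at most $3\delta_0$, and the bonds have bounded range of dependence. The crossings belonging to adjacent open bonds are connected in $\Gamma_R$.

Suppose the array has fewer than $h/2$ bond-disjoint open left-right paths. By Menger's theorem and planar duality, some self-avoiding top-bottom dual path of length $n\ge h$ crosses at least $n/2$ closed bonds. For small $\delta_0$, this has probability at most

$$CL\sum_{n\ge h}8^n(3\delta_0)^{cn}\le CLe^{-h}.$$

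We may therefore exclude it in every row, and likewise in every column.

Each open path yields a simple graph path with hops at most $R$, which we call a highway. It has a vertex in every tile of its row or column. Each graph edge lies on boundedly many highways.

*Local moves.* By Poisson tail bounds, every tile has at most $2H^2$ points. Also, when the tiles are subdivided into squares of side between $2\sqrt{\log N}$ and $4\sqrt{\log N}$, none is empty. So two points in a tile can be joined within it by a simple path of at most $CH$ hops, each of length at most $C\sqrt{\log N}$. By Markov's inequality, $X$ has at most $CN$ edges of length at most $R$.

*Routing.* Send mass $s_a^+s_{a'}^-/m$ from $a$ to $a'$. Use a uniformly chosen highway in the row of $a$, and then one in the column of $a'$. Enter, change highways and leave by local moves.

Each row or column carries mass at most $CH/L$, so highway loads are at most $Cw/L$. The local moves in one tile carry mass at most $CH^2/N$. The sum of all local loads is at most $CH$.

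Use $\psi_e(y+y')\le\psi_e(2y)+\psi_e(2y')$ and Eq. 2 to obtain

$$\mathcal E(J)\le Ctw^2e^{R/t}+CtH\log\!\big(1+CH^2N^{-1}e^{C\sqrt{\log N}/t}\big).$$

If $t\ge(\log N)^{-1/3}$, the last term is $o(1)$. Otherwise it is at most $CH\sqrt{\log N}\le C(\log N)^{5/2}\le Ct^{-8}$. ∎

### C.3 Uncertain Crossings Give Long Paths

For a large absolute integer $b$, put

$$\ell_i=b^i\ell_0,\qquad T_i=(b+1)^i\ell_0,\qquad w_i=20\sqrt b\,\ell_i\le\ell_{i+1}.$$

We also require $b^{-5}\le\zeta/2$.

**Lemma 4.** *Suppose $\ell_0\ge\max\{R,1\}$ and $q(R,w_i)\le1-\delta_0$ for all $i<n$. Then a square of side $\ell_n$ is $(R,T_n)$-bad with probability at most $b^{-5}$.*

*Proof.* Let $f_i$ be this probability at level $i$. Clearly $f_0=0$.

Take a curve witnessing badness at level $i+1$, stopped when it first reaches distance $b\ell_i$ from its start. Cut it into successive pieces, each ending when it first reaches distance $\ell_i$ from its own start. One incomplete piece may remain. Call a complete piece *short* if its length is less than $T_i$. At most $b$ complete pieces are not short, because the total length is less than $(b+1)T_i$.

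If two short pieces start more than $20\ell_i$ apart, they give two independent bad squares at level $i$. There are $O(b^4)$ possible pairs, so this has probability at most $Cb^4f_i^2$.

Otherwise, replace the part from the first short piece through the last, if there are any, by a jump of length at most $21\ell_i$. The polygon through the remaining cut points has length at most $(b+22)\ell_i$, and its endpoints are $b\ell_i$ apart. Its vertices thus lie in an ellipse with semi-minor axis at most $4\sqrt b\,\ell_i$. The at most two retained parts of the curve stay within $5\sqrt b\,\ell_i$ of the major axis. One of them advances at least $b\ell_i/3$ along it.

That part crosses a $(b\ell_i/3)\times10\sqrt b\,\ell_i$ rectangle lengthwise. Round the endpoints of the rectangle's axis to $\ell_i\mathbb Z^2$. It follows that the curve crosses lengthwise one of $O(b^4)$ deterministic rectangles of size $(b\ell_i/4)\times w_i$.

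Each such rectangle contains $\lfloor\sqrt b/400\rfloor$ rectangles of size $3w_i\times w_i$, separated by $2w_i$. Their crossing events are independent. By rotation invariance,

$$f_{i+1}\le Cb^4\Big(f_i^2+(1-\delta_0)^{\lfloor\sqrt b/400\rfloor}\Big),$$

with $C$ absolute. For large $b$, this preserves the bound $f_i\le b^{-5}$. ∎

### C.4 Proof of Part (b)

We choose a radius at which Lemmas 3 and 4 both apply.

Let $\bar r=(1+\gamma/8)r_*$. By Proposition 1, fix $\ell_0\ge\max\{100r_*,1\}$ with $q(\bar r,w_0)\ge1-\delta_0$. Let $n$ be maximal with $\ell_n\le t^{-1/5}$. For small $t_0$ we have $n\ge1$. By continuity, there is $R\in(0,\bar r]$ with

$$\max_{i<n}q(R,w_i)=1-\delta_0.$$

Lemma 4 applies, and Lemma 3 applies with the maximizing $w_i$. Put $R'=R+\sqrt t$, which is at most $(1+\gamma/4)r_*$ for small $t_0$.

*Long edges carry little cost.* Set $\lambda=L^{-1}e^{(R+\sqrt t/2)/t}$. Since $t\log L\ge(1+\gamma/2)r_*$, we have $\lambda\le N^{-c}$, and hence $\lambda R'/t=o(1)$. Lemma 3 and Eq. 7 give

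$$\mathcal C_{>R'}\le Ct^{-8}e^{-1/(2\sqrt t)}L.\tag{8}$$

*Short edges force detours.* Consider the points within $2\ell_n$ of a square of side $\ell_n$. The expected number of pairs among them with distance in $(R,R']$ is at most $C\ell_n^2\sqrt t\le Ct^{1/10}$. By Lemma 4, the square is $(R',T_n)$-bad with probability at most $b^{-5}+Ct^{1/10}\le\zeta$.

A path from $a$ to $a'$ meets at least $|a-a'|/(2\ell_n)$ squares. Integrate Lemma 2 against $\mu$, using $R'\ge\sqrt t$:

$$\frac W{2\ell_n}\le C\Big(\frac{\mathcal C}{T_n}+\frac{\mathcal C_{>R'}}{\sqrt t}+\log N\Big).$$

We have Eq. 8 and $\ell_n\le t^{-1/5}\le C\log N$. So for small $t_0$ and large $N$, the last two terms contribute at most half of the left side. Therefore

$$\mathcal C\ge cW(1+1/b)^n\ge cWt^{-\alpha},\qquad\alpha=\frac{\log(1+1/b)}{5\log b}.$$

Decreasing $t_0$ once more gives $\Delta\ge cLt^{-\alpha}$. ∎

## D Proof of Theorem 2(c)

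Here $t_1\le t\le L$.

**A Trial Flow.** Divide $Q$ into equal square cells of side between $t/2$ and $t$. By Poisson tail bounds, each row and column of cells contains at most $2Lt$ points.

Let $V_i$ be the Voronoi region of $X_i$ in $Q$, and let $R_i=\max_{y\in V_i}|y-X_i|$. If $R_i>u$, then some disc of radius $u$, centered in $Q$ at distance $u$ from $X_i$, has no point of $X$ in its interior. This disc contains one of boundedly many prescribed subsets of $Q$ of area at least $cu^2$. Thus $R_i$ has tail $Ce^{-cu^2}$, and inserting further points only decreases it.

Route mass $s_a^+s_{a'}^-/m$ along the row of $a$ and then the column of $a'$. In each cell on the way, choose an independent uniform location and visit the point of $X$ nearest to it.

A cell carries mass at most $Ct/L$. The intermediate hops put load at most $C|V_i||V_j|/(Lt^3)$ on edge $ij$. The first and last hops add at most $C(|V_i|+|V_j|)/(Nt^2)$. With $Z=1+R_i+R_j$, the total load is therefore at most

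$$CL^{-1}t^{-3}Z^4\,\mathbf 1\{r_{ij}\le3t+Z\}.$$

When the indicator is one, $e^{r_{ij}/t}\le e^{6+2Z/t_1}e^{-r_{ij}/t}$. By Eq. 2, the trial energy is bounded by a quantity that does not depend on $\mathbf s$ and has mean at most $Ct\cdot L^{-2}t^{-6}\cdot Nt^2$. Markov's inequality gives $\mathcal E(J)\le Ct^{-3}$.

**Upper Bound.** Define

$$\sigma(S)=\frac1{Nt^4}\sum_{e\in S}r_e^2e^{-r_e/(2t)}.$$

For a constant $u>0$, take $\lambda=u/(Lt^3)$ in Eq. 4. This is at most $1/2$ for large $N$, so

$$\mathcal C(S)\le L\big(C/u+u\,\sigma(S)\big).$$

The set of all edges has $\mathbb E\sigma\le C$, which gives $\mathcal C\le CL$. Taking $u$ large also gives a constant $\sigma_0>0$ such that

$$\sigma(S)\le\sigma_0\quad\Longrightarrow\quad\mathcal C(S)\le W/4.\tag{9}$$

**Lower Bound for Large $t$.** Call an edge *medium* if its length lies in $[\tau t,t/\tau]$. The mean of $\sigma$ over the other edges tends to zero with $\tau$, uniformly in $N$ and $t$. Fix $\tau<1$ so that Eq. 9 applies to them. Medium edges then carry cost at least $3W/4$.

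By Kantorovich duality, there is a 1-Lipschitz function $\varphi$ on $\mathbb R^2$ with $\sum_is_i\varphi(X_i)=W$. Define the *defect* of a curve from $y$ to $y'$ as its length minus $(\varphi(y)-\varphi(y'))$. Defect is nonnegative and additive along a path, and its $\mu$-integral is $\Delta$.

The *window* of a medium hop of $p$ consists of that hop and the preceding arc of length $t$. Call the hop *aligned* if its window exists and has defect at most $\eta t$, where $\eta<1/2$ is chosen below. Medium hops without a window have total length at most $2t/\tau$ per path. Each position on $p$ lies in at most $4/\tau$ windows. Hence the medium hops that are not aligned carry cost at most

$$2At/\tau+4\Delta/(\tau^2\eta).\tag{10}$$

Suppose some aligned hop leaves $X_i$, and let $y$ be the start of its window. Then $(1-\eta)t\le\varphi(y)-\varphi(X_i)\le|y-X_i|\le t$. Every aligned hop $ij$, on any path, satisfies

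$$|y-X_j|\ge\varphi(y)-\varphi(X_j)\ge|y-X_i|+r_{ij}-2\eta t.$$

By the law of cosines, the angle between $X_j-X_i$ and $X_i-y$ is at most $\omega=C\sqrt{\eta/\tau}$.

So the number of edges used by aligned hops leaving $X_i$ is at most $Y_i$, the largest number of other points in a sector with apex $X_i$, radius $t/\tau$ and opening $2\omega$. Each such sector lies in one of $C/\omega$ fixed sectors of opening $4\omega$, whose counts are Poisson with mean $v=2\omega t^2/\tau^2$. Therefore $\mathbb EY_i\le v+\sqrt{Cv/\omega}\le2v$ once $t\ge t_2$, for a constant $t_2$ depending on $\eta$ and $\tau$.

The edges used by aligned hops thus have $\sigma\le C(Nt^2)^{-1}\sum_iY_i$. This bound does not depend on $\mathbf s$ and has mean at most $C\omega/\tau^2$. Fix $\eta$ so small that Eq. 9 applies. With Eq. 10, we obtain

$$3W/4\le W/4+2At/\tau+4\Delta/(\tau^2\eta).$$

Since $t=\epsilon L\le\epsilon_0L$, a small $\epsilon_0$ gives $\Delta\ge cL$ whenever $t\ge t_2$.

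**Lower Bound for $t\le t_2$.** Medium edges now have length at most $t_2/\tau$ and carry cost at least $3W/4$. Hence $M\ge cL$. Lemma 1 with a small constant $\beta$ gives $\Delta\ge cL$. ∎
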